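# The Effective Number of Classes in Sparse and Low-Rank Multinomial Logistic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L$-class classification in the multinomial logistic model with centered logits bounded by $R\ge1$. For globally row-sparse, doubly row-sparse and low-rank coefficient matrices, Levy and Abramovich obtained misclassification excess risk bounds of order $\sqrt{\Phi(L)/n}$ up to logarithms, where $\Phi(L)$ is the number of free parameters. We determine how far these bounds can be improved when no low-noise condition is imposed. Up to logarithmic factors, the minimax risk over all designs is
$$
\min\Big\{\rho,\sqrt{\rho\,\Phi(\Lambda)/n}\Big\},\qquad \rho=\min(1,e^R/L),\quad \Lambda=\min(L,e^{2R}).
$$
Thus the parameters should be counted as if there were only $\Lambda$ classes. The upper bounds hold for all sample sizes and sparsity levels. The lower bounds require the number of significant features, or the rank, to be at least $2\ln^2\Lambda$. Under double sparsity all rows have a common sparsity level, which must be at least $4\ln\Lambda$ for the lower bound. The main tool is a randomized convex estimator of the logits that works at sample sizes nearly linear in the dimension.

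## 1 Introduction

Many classification problems have both a large number of features $d$ and a large number of classes $L$. A multinomial logistic model then has about $dL$ coefficients, and structural assumptions are used to reduce this number. It is important to know which of the remaining coefficients actually contribute to the classification error.

Abramovich, Grinshtein and Levy (2021) considered coefficient matrices with $d_0$ non-zero rows. Levy and Abramovich (2022) added matrices whose non-zero rows are themselves $m$-sparse, and matrices of rank $r_0$. Without a low-noise condition, and up to logarithms and design constants, their bounds for the misclassification excess risk are
$$
\sqrt{\frac{d_0L}{n}},\qquad \sqrt{\frac{d_0m}{n}},\qquad \sqrt{\frac{r_0(d+L)}{n}}. \tag{1}
$$
These upper bounds are proved for bounded logits. The lower bounds given for the first and third rates rest on the Natarajan dimension and do not keep the logits bounded.

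Recent work has settled agnostic multiclass learning, up to logarithms, in terms of the Natarajan and DS dimensions (Pabbaraju, 2026; Li et al., 2026). For linear classifiers the Natarajan dimension is again of the order of the parameter count (Daniely et al., 2012; Liu and Li, 2026). These results therefore leave open whether the parameter count is the right complexity for a given bound $R$ on the logits. In a different, Gaussian, model, Abramovich and Pensky (2019) found that having many classes can even help.

In this paper we find the joint dependence of the minimax risk on $L$ and $R$ for all three types of sparsity. The result holds up to logarithmic factors, for sparsity levels above the thresholds stated in the abstract. Two effects appear.

The first is elementary: no class probability exceeds $\rho=\min(1,e^R/L)$, which reduces the variance of the 0-1 loss.

The second changes the complexity itself. A class is also observed at points where it is not the most likely one, at a rate at least $e^{-2R}$ times that of the most likely class. These observations say little about the empirical error of a good classifier, but they do reveal the coefficients. They allow $L$ to be replaced in the parameter count by $\Lambda=\min(L,e^{2R})$.

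We show by an example that nothing more can be gained. In particular, the rates (1) can be sharp up to logarithms only if $e^R$ is at least $L$ divided by a logarithmic factor. Moreover, a low-rank assumption gives more than a logarithmic gain only if $r_0<\Lambda$.

Section 2 defines the model, and Section 3 states the results and describes the estimator. Section 4 gives the least favorable example, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 Multinomial logistic regression with bounded logits

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,L\}$, $L\ge2$, where
$$
P(Y=l\mid X=x)=p_l(x)=\frac{e^{\theta_l(x)}}{Z(x)},\qquad \theta_l(x)=\beta_l^Tx,\qquad Z(x)=\sum_{l=1}^Le^{\theta_l(x)} .
$$
The matrix $B$ with columns $\beta_l$ belongs to $\mathcal M=\{B\in\mathbb R^{d\times L}:B\mathbf 1=0\}$. Our only assumption on the design $P_X$ is that, for a given $R\ge1$,
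$$
\max_l|\theta_l(X)|\le R\quad\text{almost surely}. \tag{2}
$$
This is the boundedness used in the proofs of Levy and Abramovich (2022), with its constant made explicit.

The misclassification excess risk of a possibly randomized classifier $\widehat\eta$ is
$$
\mathcal E(\widehat\eta)=E\big[\max_lp_l(X)-p_{\widehat\eta(X)}(X)\big].
$$
For $\mathcal M_0\subseteq\mathcal M$, let $\mathcal E^*(\mathcal M_0,R)=\inf_{\widehat\eta}\sup\mathcal E(\widehat\eta)$, where the supremum is over all $B\in\mathcal M_0$ and $P_X$ satisfying (2). Put
$$
\rho=\min\Big(1,\frac{e^R}{L}\Big),\quad \Lambda=\min(L,e^{2R}),\quad \ell=\ln(ndLR),\quad \psi(\Phi)=\min\Big\{\rho,\sqrt{\frac{\rho\,\Phi}{n}}\Big\}.
$$
We call $\Lambda$ the *effective number of classes*. Jensen's inequality gives $Z\ge L$. Hence $p_l(X)\le\rho$, and every classifier has excess risk at most $\rho$.

The letters $c,C$ denote positive absolute constants unless a dependence is indicated.

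## 3 Main results

### 3.1 Global row-wise sparsity

For $1\le d_0\le d$, let $\mathcal M(d_0)$ consist of the matrices in $\mathcal M$ with at most $d_0$ non-zero rows.

**Theorem 1.** *Let $\Phi=d_0\Lambda$. Then $\mathcal E^*(\mathcal M(d_0),R)\le C\psi(\Phi\ell^3)$. If $d_0\ge2\ln^2\Lambda$, then also $\mathcal E^*(\mathcal M(d_0),R)\ge c\,\psi(\Phi/\ln\Lambda)$.*

There are two phase transitions in $R$. Write $R=\kappa\ln L$. Up to logarithms and the cap $\rho$, the rate is as follows.

| Range of $\kappa$ | Minimax rate |
|---|---|
| $\kappa\le1/2$ | $L^{(3\kappa-1)/2}\sqrt{d_0/n}$ |
| $1/2\le\kappa\le1$ | $L^{\kappa/2}\sqrt{d_0/n}$ |
| $\kappa\ge1$ | $L^{1/2}\sqrt{d_0/n}$ |

Only the last row agrees with (1).

### 3.2 Double row-wise sparsity

For $2\le m\le L$, let $\mathcal M(d_0,m)$ consist of the matrices in $\mathcal M(d_0)$ with at most $m$ non-zero entries in each row.

**Theorem 2.** *Let $\Phi=d_0\min(m,\Lambda)$. Then $\mathcal E^*(\mathcal M(d_0,m),R)\le C\psi(\Phi\ell^3)$. If $d_0\ge2\ln^2\Lambda$ and $m\ge4\ln\Lambda$, then also $\mathcal E^*(\mathcal M(d_0,m),R)\ge c\,\psi(\Phi/\ln\Lambda)$.*

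Under these conditions, sparsity within rows gives more than a logarithmic gain only if $m<\Lambda$.

### 3.3 Low-rank sparsity

For $1\le r_0\le\min(d,L-1)$, let $\mathcal M^*(r_0)$ consist of the matrices in $\mathcal M$ of rank at most $r_0$.

**Theorem 3.** *Let $\Phi=\min(r_0,\Lambda)(d+\Lambda)$. Then $\mathcal E^*(\mathcal M^*(r_0),R)\le C\psi(\Phi\ell^3)$. If $r_0\ge2\ln^2\Lambda$, then also $\mathcal E^*(\mathcal M^*(r_0),R)\ge c\,\psi(\Phi/\ln\Lambda)$.*

For large $R$, some condition on $r_0$ is needed in the lower bound; see the end of Appendix A.3. For fixed $R$ it can be dropped, and the rank disappears from the rate.

**Corollary 1.** *Let $\varepsilon=\min\{1/L,\sqrt{d/(nL)}\}$. For every $r_0\ge1$,*
$$
c\,\varepsilon\le\mathcal E^*(\mathcal M^*(r_0),R)\le C(R)\,\ell^{3/2}\varepsilon .
$$
*The upper bound is attained by the plug-in classifier of the convex estimator (4) below with $v\equiv1$, which does not use the rank.*

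All our lower bounds use finitely supported designs with $EXX^T=I$, for which (2) implies $|\beta_l|_2\le R$. They therefore remain valid under the scaling and eigenvalue assumptions of Levy and Abramovich (2022).

### 3.4 Estimating all logits at once

To replace $L$ by $\Lambda$, we control the largest error among the $L$ logits at a new point. Pointwise bounds for the logistic maximum likelihood estimator, such as those of Li, Lu and Zhou (2017) and Jun et al. (2021), need a sample size at least quadratic in $d$ to control the nonlinear remainder. We use a symmetry instead.

Suppose we are given a positive weight function $v$ and a number $K\ge1$ such that
$$
K^{-1}\le v(X)Z(X)/L\le K\quad\text{almost surely}. \tag{3}
$$
One can always take $v\equiv1$ and $K=e^R$. Set
$$
\ell_0=\ln(KnLR),\qquad \lambda=\frac1{KnLR^2},\qquad \omega=\frac{e^{-R-2}}{KL},\qquad \tau=\frac{10^{-5}\,\omega}{\ell_0^2}.
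$$
With $v_i=v(X_i)$, define
$$
\Sigma=\sum_{i=1}^nv_iX_iX_i^T,\qquad H_I=\sum_{i\in I}v_iX_iX_i^T+\lambda\Sigma,\qquad \operatorname{lev}_H(x)=\inf\{t\ge0:xx^T\preceq tH\}.
$$
Start with $I=\{1,\dots,n\}$. As long as some $i\in I$ has $\operatorname{lev}_{H_I}(X_i)>\tau$, delete one such index. Then draw independent standard exponential variables $E_i$ and let
$$
\widehat B=\arg\min_{\widetilde B\in\mathcal M}\Big\{\sum_{i\in I}\big(E_i-R-1-\widetilde\beta_{Y_i}^TX_i\big)_+^2+\lambda\operatorname{tr}(\widetilde B^T\Sigma\widetilde B)\Big\}, \tag{4}
$$
with the columns of $\widetilde B$ restricted to the span of the $X_i$.

**Theorem 4.** *Under (2) and (3), for every $B\in\mathcal M$, every design and an independent new point $X$,*
$$
E\Big[v(X)\min\big\{1,\ |(\widehat B-B)^TX|_\infty\big\}\Big]\le C(K)\,\ell_0^{3/2}\sqrt{\frac{dLe^R}{n}} .
$$

Averaged over $E_i$, the loss in (4) is, near $B$, proportional to the multiclass exponential loss with a zero-sum constraint (Zou, Zhu and Hastie, 2008). The randomization adds an exact property: the observations that affect the loss near $B$ have uniformly distributed labels. The errors of the $L$ columns of a localized version of (4) are then exchangeable. Since they sum to zero, they have mean zero.

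Related devices are the symmetric trimming of Powell (1986) and the local case-control sampling of Fithian and Hastie (2014). The deletion step follows the outlier removal of Dunagan and Vempala (2004).

## 4 Example

We construct a model in which about $\Lambda$ pairs of classes take turns at being the most likely. Using some features to select a binary subproblem goes back to Daniely et al. (2012). Here the selection must keep the logits bounded, and a pair must reveal little about itself when it is not selected.

Fix an integer $k\ge1$ and a number $1\le Q\le\Lambda$. Put $h=\min(R,\ln L)$, so that $e^h=L\rho$ and $h\le\ln\Lambda\le2h$. If $\ln\Lambda\ge10$, set
$$
s=\lfloor\ln\Lambda\rfloor-2,\quad b=s^2,\quad u=s-h+1,\quad G=\max\Big\{1,\Big\lfloor\frac{Q}{100\ln\Lambda}\Big\rfloor\Big\},\quad M=2G\lceil\ln\Lambda\rceil .
$$
Appendix C provides $w_1,\dots,w_G\in\{0,1\}^b$, each with $s$ ones, such that
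$$
\sum_{g'\ne g}\exp(w_g^Tw_{g'})<e^s\quad\text{for all }g. \tag{5}
$$
Let $X$ be uniform on the $kG$ points $(w_g,e_j)\in\mathbb R^{b+k}$. For $\sigma\in\{\pm1\}^{G\times k}$, give the two classes $(g,\pm)$ the coefficient vectors
$$
\Big(w_g-\frac us\mathbf 1,\ \pm t\,\sigma_{g\cdot}\Big),\qquad t=\frac1{10}\min\Big\{1,\sqrt{\frac{kG}{n\rho}}\Big\}.
$$
Another $M$ classes share the coefficient vector that makes $B\mathbf 1=0$. The remaining classes have zero coefficients.

If $\ln\Lambda<10$, take $G=1$ and $s=b=u=M=0$, and omit the first block of features.

**Proposition 1.** *Let $b+k\le d$. After a linear change of coordinates and the addition of irrelevant features, these models satisfy (2) and $EXX^T=I_d$. Their coefficient matrices have at most $b+k$ non-zero rows, at most $\max(Q,4\ln\Lambda)$ non-zero columns, and rank at most $b+\min(k,\lceil Q/2\rceil)$. Every classifier has excess risk at least $c\,\psi(kQ/\ln\Lambda)$ in one of them.*

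## 5 Concluding remarks

For all three types of sparsity, a bound on the logits acts through two quantities: the largest class probability $\rho$ and the effective number of classes $\Lambda$. Where both apply, our upper and lower bounds differ by a factor of order at most $\ell^{3/2}\sqrt{\ln\Lambda}$.

The classifiers in Theorems 1–3 use $R$ and the sparsity level, and they search over exponentially long lists. We do not know whether convex penalties attain the same rates for all $R$. The exact logarithmic factors, the effect of a low-noise condition, and the rates below our sparsity thresholds are also left open.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Theorem 4

The following two lemmas are proved in Appendix B.

**Lemma 1.** *Condition on $X_1,\dots,X_n$ and let $H=H_I$ for the final set $I$. For every fixed $x$, with probability at least $1-1/n$,*
$$
|(\widehat B-B)^Tx|_\infty\le103\,\ell_0\sqrt{\operatorname{lev}_H(x)/\omega}.
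$$

Call a set $J$ *$t$-admissible* if $\operatorname{lev}_{H_J}(X_i)\le t$ for all $i\in J$.

**Lemma 2.** *For any finite list of weighted points in $\mathbb R^d$, deletion at level $t$ ends at a $t$-admissible set $I$ that contains every $t$-admissible set. Moreover,*
$$
\sum_{i\notin I}v_i\le\frac dt\ln(1+1/\lambda),\qquad \sum_{i\in I}v_i\operatorname{lev}_{H_I}(X_i)\le d .
$$

Write $X_{n+1}=X$. Apply deletion to all $n+1$ points, at level $\tau/2$ and with the same $\lambda$. Call the resulting set and matrix $I'$ and $H'$.

Suppose that $n+1\in I'$, and put $J=I'\setminus\{n+1\}$. Since $v(X)\le K$ and $K\tau\le1/2$, the matrix of $J$ in the original sample satisfies
$$
H_J=H'-(1+\lambda)v(X)XX^T\succeq H'/2 .
$$
Hence $J$ is $\tau$-admissible. It follows that $I\supseteq J$ and $\operatorname{lev}_H(X)\le2\operatorname{lev}_{H'}(X)$.

By Lemma 2, $I'$ does not depend on the order of the points. Exchangeability then gives
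$$
E\big[v(X)1_{\{n+1\notin I'\}}\big]\le\frac{2d\ln(1+1/\lambda)}{\tau n},\qquad E\big[v(X)\operatorname{lev}_{H'}(X)1_{\{n+1\in I'\}}\big]\le\frac dn .
$$
By Lemma 1 and the Cauchy–Schwarz inequality, the expectation in Theorem 4 is at most
$$
\frac Kn+\frac{2d\ln(1+1/\lambda)}{\tau n}+103\,\ell_0\sqrt{\frac{2Kd}{\omega n}}\le C(K)(y+\sqrt y),\qquad y=\frac{d\ell_0^3}{\omega n}.
$$
It is also at most $K$, and therefore at most $C(K)\sqrt y$. ∎

### A.2 A general upper bound

At the cost of constant factors, we may assume that we have three independent samples, each of size $n\ge2$. The first two produce a list of classifiers, and the third selects one of them. We need three elementary facts.

*Plug-in error.* If $\eta(x)$ maximizes a score vector $\theta'(x)$, then $1-e^{-a}\le a$ gives
$$
\max_lp_l(x)-p_{\eta(x)}(x)\le\max_lp_l(x)\cdot\min\{1,\,2|\theta'(x)-\theta(x)|_\infty\}. \tag{6}
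$$

*Selection.* From a list of $N$ classifiers, choose the one with the best empirical accuracy on the third sample. Each variable $1_{\{Y=\eta(X)\}}$ has variance at most $\rho$. By Bernstein's maximal inequality, the expected loss relative to the best member of the list is at most
$$
\min\Big\{\rho,\ C\sqrt{\frac{\rho\ln2N}{n}}+C\frac{\ln2N}{n}\Big\}\le C\psi(\ln2N). \tag{7}
$$

*Normalization.* Use the first sample to define the seminorm $|\beta|_*=(\sum_i(\beta^TX_i)^2)^{1/2}$. Then $|\beta_l|_*\le R\sqrt n$. For $S\subseteq\{1,\dots,d\}$, let
$$
\mathcal X_S=\{x:|\beta^Tx|\le|\beta|_*\text{ for all }\beta\text{ supported on }S\}.
$$
A new point lies outside $\mathcal X_S$ exactly when its ordinary leverage among the $n+1$ points, restricted to the coordinates in $S$, exceeds $1/2$. These leverages sum to at most $|S|$. Thus, for fixed $S$,
$$
E\,P_X(\mathcal X_S^c)\le2|S|/n . \tag{8}
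$$
The complement of $\mathcal X_S$ therefore contributes at most $C\psi(|S|)$ to any excess risk.

Fix a set $S$ containing the non-zero rows of $B$. Call a map $\varphi:\mathbb R^d\to[-1,1]^k$ *good* if it vanishes outside $\mathcal X_S$ and there is $A\in\mathbb R^{k\times L}$ such that
$$
A\mathbf 1=0,\qquad \max_{j,l}|A_{jl}|\le R\sqrt n,\qquad |A^T\varphi(x)-\theta(x)|_\infty\le n^{-2}\ \text{ on }\mathcal X_S .
$$

**Proposition 2.** *Let $k\le d$. Suppose that a family $\mathcal F$ of maps, built from the first sample, almost surely contains a good map. If $\ln|\mathcal F|\le D$ and $|S|\le D$, then some classifier has excess risk at most $C\psi(D+k\Lambda\ell^3)$.*

*Proof.* Suppose first that $\Lambda=L$. List the plug-in classifiers with scores $A'^T\varphi$, where $\varphi\in\mathcal F$ and the entries of $A'$ are multiples of $1/(kn^2)$ bounded by $R\sqrt n$. The logarithm of the length of this list is at most $D+CkL\ell$. One member has score error at most $2n^{-2}$ on $\mathcal X_S$. The claim follows from (6)–(8).

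Now suppose that $\Lambda=e^{2R}<L$, so that $\rho=e^R/L$. Put $q=\lceil8e^{R+1}\ln(2n^2)\rceil$. Let $\mathcal V$ consist of the functions
$$
v(z)=\Big(\frac1q\sum_{j=1}^q\exp(a_j^Tz)\Big)^{-1},\qquad z\in[-1,1]^k,
$$
where the coordinates of the $a_j$ are multiples of $1/(2k)$ bounded by $R\sqrt n$. Then $\ln|\mathcal V|\le Cke^R\ell^2$.

For each $(\varphi,v)\in\mathcal F\times\mathcal V$, compute (4) on the second sample, with features $\varphi(X_i)$, logit bound $R+1$ and $K=4$. List the resulting plug-in classifiers. By (7), selection costs at most $C\psi(D+k\Lambda\ell^2)$. It remains to find one accurate member of the list.

Condition on the first sample, and take a good $\varphi$ with its matrix $A$. Put $\widetilde\theta=A^T\varphi$ and $\widetilde Z=\sum_le^{\widetilde\theta_l}$. Almost surely $|\widetilde\theta(X)|_\infty\le R+1$, and $\widetilde Z\ge L$.

Draw $q$ classes independently and uniformly. For almost every $x$, Chernoff's inequality shows that the average of $e^{\widetilde\theta_l(x)}$ over these classes is within a factor 2 of $\widetilde Z(x)/L$, except with probability at most $2\exp(-q/(8e^{R+1}))\le n^{-2}$. By Fubini's theorem, some choice of classes works outside a set $\mathcal N$ with $P_X(\mathcal N)\le n^{-2}$. Rounding the corresponding columns of $A$ gives $v\in\mathcal V$ such that
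$$
1/4\le v(\varphi(x))\,\widetilde Z(x)/L\le4\qquad\text{for }x\notin\mathcal N .
$$

Consider auxiliary data with features $\varphi(X)1_{\{X\notin\mathcal N\}}$ and labels drawn from the logistic model with matrix $A$. Since $v(0)=1$, these data satisfy the assumptions of Theorem 4.

On $\mathcal X_S\setminus\mathcal N$, the true and auxiliary label distributions are within $2n^{-2}$ in total variation. Labels attached to a zero feature vector do not affect (4). The two samples can therefore be coupled so that they give the same estimator with probability at least $1-3/n$.

On $\mathcal X_S\setminus\mathcal N$ we also have $\max_lp_l(x)\le e^R/Z(x)\le4e\rho\,v(\varphi(x))$. By (6), (8) and Theorem 4, this member of the list has excess risk at most
$$
C\rho\,\ell^{3/2}\sqrt{kLe^R/n}+C\rho/n+C\psi(|S|).
$$
Since $\rho^2Le^R=\rho\Lambda$, and excess risks never exceed $\rho$, the proposition follows. ∎

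### A.3 Upper bounds in Theorems 1–3 and Corollary 1

We use the fact that a ball of radius $a$ in a $j$-dimensional seminormed space has an $\epsilon$-net of size at most $(1+2a/\epsilon)^j$. Orthonormal bases below refer to $|\cdot|_*$. They are taken modulo its null space and padded with zero vectors.

*Theorem 1.* For each $S$ of size $d_0$, take an orthonormal basis $u_1,\dots,u_{d_0}$ of the vectors supported on $S$. Put $\varphi_S(x)=(u_j^Tx)_j\,1_{\mathcal X_S}(x)$. If $S$ contains the non-zero rows of $B$, then $\varphi_S$ is good, with the coordinates of $\beta_l$ as the $l$-th column of $A$. Apply Proposition 2 with $k=d_0$ and $D=d_0\ell$.

*Theorem 2.* If $m\ge\Lambda$, use Theorem 1. Otherwise, enumerate the at most $(dL+1)^{d_0m}$ support patterns. For each pattern and each column, take an $n^{-2}$-net of the vectors with the prescribed support and $|\beta|_*\le R\sqrt n$. This gives at most $\exp(Cd_0m\ell)$ matrices. One of them has score error at most $n^{-2}$ on $\mathcal X_S$, where $S$ is the set of non-zero rows of $B$. Apply (6)–(8).

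*Theorem 3.* If $r_0\ge\Lambda$, use Theorem 1 with $d_0=d$. Otherwise, take $S=\{1,\dots,d\}$. Let $\mathcal F$ consist of the maps $(u_j^Tx)_{j\le r_0}\,1_{\mathcal X_S}(x)$, where each $u_j$ belongs to a $(r_0Rn^{5/2})^{-1}$-net of the unit ball. Approximating an orthonormal basis of the column space of $B$ gives a good map. Apply Proposition 2 with $k=r_0$ and $D=Cr_0d\ell$.

*Corollary 1.* Combine (6) with Theorem 4 for $v\equiv1$ and $K=e^R$. ∎

For $r_0=1$, a maximizer of $A^T\varphi(x)$ is determined by the sign of $\varphi(x)$ and two labels. Listing these rules gives the bound $C\psi(d\ell)$. Hence the lower bound of Theorem 3 cannot extend to $r_0=1$ when $\Lambda$ is much larger than $d$.

## Appendix B. Proofs of the lemmas

### B.1 Proof of Lemma 1

Write $x_i$ for the fixed design points. There is nothing to prove if $x$ is outside their span. We work within this span, which has dimension at most $n$, and replace $B$ by its projection onto it. Then $\Sigma$ is invertible.

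**Step 1: symmetry.** Put $W_i=E_i-R-1-\theta_{Y_i}(x_i)$. For $w\ge-1$, condition (2) gives $w+R+1+\theta_l(x_i)\ge0$. Hence
$$
P(Y_i=l,\ W_i>w)=p_l(x_i)\,e^{-w-R-1-\theta_l(x_i)}=\frac{e^{-w-R-1}}{Z(x_i)} . \tag{9}
$$
Let $\zeta_i=(Y_i,W_i)$ if $W_i>-1$, and let $\zeta_i$ be a fixed symbol $\circ$ otherwise. Given $\zeta_i\ne\circ$, the label is uniform and $W_i+1$ is an independent standard exponential variable.

Define the convex set
$$
\mathcal C=\{\Delta\in\mathcal M:|\Delta_l^Tx_i|\le1\text{ for all }i\in I\text{ and all }l\},
$$
and let $\Delta(W,T)$ be the unique minimizer over $\mathcal C$ of
$$
\sum_{i\in I}(W_i-\Delta_{Y_i}^Tx_i)_+^2+\lambda\operatorname{tr}\big((\Delta+T)^T\Sigma(\Delta+T)\big).
$$
For $T=B$, this is the criterion (4) at $\widetilde B=B+\Delta$. We first study $\Delta^0=\Delta(W,0)$.

Terms with $W_i\le-1$ vanish on $\mathcal C$, so $\Delta^0$ is a function of the $\zeta_i$. A permutation of the labels preserves their joint law and permutes the columns of $\Delta^0$. These columns are thus identically distributed, and they sum to zero. They have all moments, because Step 2 shows that $\Delta^0$ is Lipschitz in $W$. Therefore
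$$
E\Delta^0=0. \tag{10}
$$

**Step 2: stability.** Fix the labels. Put $\delta=\Delta(W',T)-\Delta(W,0)$ and $\delta_{(i)}=\delta_{Y_i}^Tx_i$.

The difference between the $i$-th positive parts at the two minimizers equals $c_i(W_i'-W_i-\delta_{(i)})$ for some $c_i\in[0,1]$. We may take $c_i=1$ if $W_i,W_i'>1$. Adding the two variational inequalities for the minimizers gives
$$
U^2:=\sum_{i\in I}c_i\delta_{(i)}^2+\lambda\operatorname{tr}(\delta^T\Sigma\delta)\le\sum_{i\in I}c_i(W_i'-W_i)\delta_{(i)}-\lambda\operatorname{tr}(\delta^T\Sigma T).
$$
By the Cauchy–Schwarz inequality,
$$
U\le|W'-W|_2+\sqrt{\lambda\operatorname{tr}(T^T\Sigma T)} . \tag{11}
$$
Define
$$
\Gamma_l=\sum_{i\in I:\ Y_i=l,\ W_i>1}x_ix_i^T+\lambda\Sigma,\qquad F=x^T\Delta^0_l .
$$
Taking $T=0$ in (11) shows that $F$ is Lipschitz in $W$. Letting $W'\to W$ then shows that, almost everywhere,
$$
|\nabla F|_2^2\le x^T\Gamma_l^{-1}x. \tag{12}
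$$
Next take $W'=W$ and $T=B$. Since $\lambda\operatorname{tr}(B^T\Sigma B)\le\lambda KnLR^2=1$, we get
$$
|x^T\Delta_l(W,B)-F|^2\le x^T\Gamma_l^{-1}x. \tag{13}
$$

**Step 3: a Poincaré inequality.** Let $g$ be locally Lipschitz, with $g(0)=0$ and with $g,g'$ of polynomial growth. Integration by parts and the Cauchy–Schwarz inequality give
$$
\int_0^\infty g^2e^{-z}dz=2\int_0^\infty gg'e^{-z}dz,\qquad\text{and hence}\qquad\int_0^\infty g^2e^{-z}dz\le4\int_0^\infty g'^2e^{-z}dz .
$$
This is the classical inequality for the exponential law (Bobkov and Ledoux, 1997).

Let $f$ be either $F$ or $|F|^{q/2}$ with $q\ge4$. Let $f^{(i)}$ be its value when $\zeta_i$ is replaced by $\circ$. For every label, $f=f^{(i)}$ at $W_i=-1$. Apply the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), and then the inequality above to each $W_i+1$. This gives
$$
\operatorname{Var}f\le\sum_iE(f-f^{(i)})^2\le4E|\nabla f|_2^2 .
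$$
The variance includes the randomness of the labels, although only derivatives in $W$ appear.

By (10), $\|F\|_2^2\le4\|\nabla F\|_2^2$. For $f=|F|^{q/2}$, Hölder's inequality gives
$$
\|F\|_q^q\le\|F\|_{q/2}^q+q^2\|F\|_q^{q-2}\|\nabla F\|_q^2 ,
$$
so that $\|F\|_q^2\le\|F\|_{q/2}^2+q^2\|\nabla F\|_q^2$. By iteration, for every power of two $q\ge2$,
$$
\|F\|_q\le2q\|\nabla F\|_q . \tag{14}
$$

**Step 4: the matrices $\Gamma_l$.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $j\times j$ matrices, each of norm at most $\tau$. If its expectation is at least $\omega$ times the identity, then its smallest eigenvalue is below $\omega/2$ with probability at most $je^{-\omega/(8\tau)}$.

By (3) and (9), $P(Y_i=l,W_i>1)\ge\omega v_i$, so $E\Gamma_l\succeq\omega H$. After conjugation by $H^{-1/2}$, each random summand of $\Gamma_l$ has norm at most $\tau$. The deterministic summand can be split into pieces of norm at most $\tau$. Hence
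$$
P(\Gamma_l\not\succeq\omega H/2)\le n\exp(-12500\,\ell_0^2). \tag{15}
$$
In all cases $\Gamma_l\succeq\lambda H/2$, and $1/\lambda\le e^{2\ell_0}$.

Choose a power of two $q\in[3\ell_0,6\ell_0]$. By (12) and (15),
$$
\|\nabla F\|_q\le\sqrt{\operatorname{lev}_H(x)}\Big(\sqrt{2/\omega}+\sqrt{2/\lambda}\,\big(ne^{-12500\ell_0^2}\big)^{1/q}\Big)\le3\sqrt{\operatorname{lev}_H(x)/\omega}.
$$
By (14) and Markov's inequality,
$$
P\Big(|F|>100\,\ell_0\sqrt{\operatorname{lev}_H(x)/\omega}\Big)\le e^{-q}\le(nL)^{-3}. \tag{16}
$$

**Step 5: removing the constraint.** Apply (16) to all classes and to all points $z\in\{x\}\cup\{x_i:i\in I\}$. Apply (15) to all classes. Together with (13), this shows that with probability at least $1-1/n$,
$$
|\Delta(W,B)^Tz|_\infty\le103\,\ell_0\sqrt{\operatorname{lev}_H(z)/\omega}\quad\text{for all these }z .
$$
For $z=x_i$, the right side is at most $103\cdot10^{-5/2}<1$. Thus none of the inequalities defining $\mathcal C$ is active. By convexity, $\Delta(W,B)$ is then the minimizer over all of $\mathcal M$, and so it equals $\widehat B-B$. ∎

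### B.2 Proof of Lemma 2

Suppose that a $t$-admissible set $J$ is contained in the current set $I$. Then $H_I\succeq H_J$, so no element of $J$ can be deleted. This proves the first claim.

Work in the span of the points. Deleting $i$ multiplies $\det H_I$ by $1-v_i\operatorname{lev}_{H_I}(X_i)\le e^{-v_it}$. The matrix starts at $(1+\lambda)\Sigma$ and always dominates $\lambda\Sigma$, which gives the bound on the deleted weight. Finally,
$$
\sum_{i\in I}v_i\operatorname{lev}_{H_I}(X_i)=\operatorname{tr}\big(H_I^{-1}(H_I-\lambda\Sigma)\big)\le d .\qquad∎
$$

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Proposition 1

*The vectors $w_g$.* Let $\ln\Lambda\ge10$. Draw $2G$ independent uniform words in $\{1,\dots,s\}^s$. Encode each by its vector of position–letter indicators in $\{0,1\}^{s^2}$. For two different draws,
$$
E\exp(w^Tw')=(1+(e-1)/s)^s<6 .
$$
In some realization, the sum of $\exp(w^Tw')$ over ordered pairs of different draws is therefore at most $24G^2$. At least $G$ words then have row sum at most $24G$. Keep $G$ of them. Since $24G<\Lambda e^{-3}\le e^s$, condition (5) holds.

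*Structure of the models.* For $\ln\Lambda\ge10$, the number of non-zero columns is at most
$$
2G+M\le4G\ln\Lambda\le\max(Q,4\ln\Lambda)\le L .
$$
For $\ln\Lambda<10$ it is $2\le4\ln\Lambda$. The two blocks of rows have ranks at most $b$ and $\min(k,G)$, and $G\le\lceil Q/2\rceil$.

At the point $(w_g,e_j)$, the class $(g',\pm)$ has logit $w_g^Tw_{g'}-u\pm t\sigma_{g'j}$. For $\ln\Lambda\ge10$, we have $|w_g^Tw_{g'}-u|\le h-1$, because $s\le2h-2$. The $M$ balancing classes therefore have logits in $[-1,1]$, and (2) holds. For $\ln\Lambda<10$, all logits lie in $[-t,t]$.

In both cases, using (5) in the first,
$$
\sum_{g'}\exp(w_g^Tw_{g'}-u)\le L\rho,\qquad e^{s-u}\ge cL\rho,\qquad L\le Z\le5L . \tag{17}
$$
The normalizer $Z$ does not depend on $\sigma$.

Now pass to coordinates on the span of the design in which the second moment matrix is the identity. This preserves the logits, the zero row sums and the bounds on rows, columns and rank. Append independent random signs, with zero coefficients, to reach dimension $d$. These signs carry no information and act only as randomization of the classifier.

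*The risk.* At $(w_g,e_j)$ the most likely class is $(g,\sigma_{gj})$, with logit $s-u+t$. Every other class has logit at most $s-u$. For $\ln\Lambda\ge10$, this uses $h\ge5$ and the bound $w_g^Tw_{g'}\le s-1$ for $g'\ne g$, which follows from (5). By (17), any other prediction costs at least $te^{s-u}/Z\ge c\rho t$.

Flipping $\sigma_{gj}$ swaps the probabilities of the classes $(g,+)$ and $(g,-)$ at the points $(w_{g'},e_j)$, and changes nothing else. The Kullback–Leibler divergence between the two sample distributions is
$$
\frac n{kG}\sum_{g'}\frac{\exp(w_g^Tw_{g'}-u)}{Z(w_{g'},e_j)}\,4t\sinh t\le\frac{5n\rho t^2}{kG}\le\frac1{20}.
$$
By Pinsker's inequality, the two probabilities of missing the most likely class at $(w_g,e_j)$ sum to at least $1/2$. Averaging over $\sigma$ and over the design points, as in Assouad's lemma, gives an excess risk of at least $c\rho t\ge c\,\psi(kG)$. In both cases $G\ge cQ/\ln\Lambda$. ∎

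### C.2 Lower bounds in Theorems 1–3 and Corollary 1

Since $b\le\ln^2\Lambda$, the assumptions give $b\le\lfloor d_0/2\rfloor$ in Theorems 1 and 2, and $b\le\lfloor r_0/2\rfloor$ in Theorem 3. Apply Proposition 1 as follows.

- For Theorem 1, take $k=\lceil d_0/2\rceil$ and $Q=\Lambda$.
- For Theorem 2, take $k=\lceil d_0/2\rceil$ and $Q=\min(m,\Lambda)$.
- For Theorem 3, take first $k=d-b\ge d/2$ and $Q=\min(r_0,\Lambda)$, and then $k=\lceil r_0/2\rceil$ and $Q=\Lambda$. The rank is at most $r_0$ in both cases, and the larger value of $kQ$ is at least $\Phi/4$.

For Corollary 1, use the model with $G=1$, $b=M=0$, $k=d$ and $t=\frac1{10}\min\{1,\sqrt{dL/n}\}$. It has rank one and satisfies (2) for every $R\ge1$. A wrong prediction costs at least $ct/L$, and flipping one sign has divergence at most $5nt^2/(dL)\le1/20$. The same averaging gives the lower bound $c\varepsilon$. ∎
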